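# A short proof of the function-evaluation complexity bound for adaptive cubic regularization with convex constraints

Claude

*Autonomous unpublished manuscript*

Cartis, Gould & Toint (2012, *IMA J. Numer. Anal.*, **32**, 1662–1695) showed that their algorithm COCARC-S finds an $\epsilon$-approximate first-order critical point of a smooth, possibly nonconvex function on a closed convex set in $\mathcal O(\epsilon^{-3/2})$ evaluations. They assume bounded trial points, a Hessian that is Lipschitz continuous and well approximated along the steps, and regularization parameters bounded away from zero. Each step must pass a relative stopping test and be reachable by at most $\bar\ell$ descent segments of the model. A short, self-contained proof of this theorem is given, with no change to the algorithm and no added hypothesis. It rests on a projection onto the unit ball and on the trapezoidal rule, and it reduces the dependence on $\bar\ell$ from exponential to quadratic. For objectives bounded below, the same order of complexity is also obtained with a weaker stopping test and without boundedness of the trial points.

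*Keywords*: nonconvex optimization; convex constraints; cubic regularization; criticality measure; worst-case complexity.

## 1. Introduction

Cubic regularization methods go back to Griewank (1981). For unconstrained problems with a Lipschitz continuous Hessian and an objective bounded below, Nesterov & Polyak (2006) proved that they bring the gradient norm under $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations. Cartis *et al.* (2011*a*,*b*) obtained the same order for adaptive methods with approximate Hessians and inexact steps. Cartis *et al.* (2012), hereafter CGT, then carried it over to convex constraints. Their main complexity result, Theorem 4.7, concerns an algorithm called COCARC-S and is the subject of this paper.

As in the unconstrained case, two estimates are needed: the model must decrease by a multiple of the cube of the step length, and the criticality measure at the new iterate must not exceed a multiple of its square. Most of the work in CGT lies in these estimates. The first (their Lemmas 4.4–4.6) comes from an induction along a piecewise linear descent path, which balances two cases and loses a factor of about 70 with each further segment. The second (their Lemma 3.3, Theorem 3.4 and Lemma 4.3) uses the convexity of a parametric optimal value, the local Lipschitz continuity of convex functions and another case distinction.

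Later work shortens the analysis by changing the method. The closest is Cartis *et al.* (2017); see also Cartis *et al.* (2019). Following Birgin *et al.* (2017), these papers accept steps by comparison with the decrease in the Taylor polynomial instead of the regularized model, and they use a different stopping test for the subproblem. No descent path is then needed. Their results do not contain the theorem of CGT, however, since bounding the Taylor decrease by a multiple of the model decrease amounts to the first estimate above. More recently, Kontogiannis *et al.* (2026) have analysed a method for linear constraints whose regularization is based on a known Lipschitz constant, together with the cost of its subproblems.

We keep the original algorithm and the classical outline, and prove the two estimates directly. The trapezoidal rule, being exact for the quadratic part of the model, bounds the decrease on each segment of the path independently of the others, so the induction disappears. A projection onto the unit ball gives one perturbation inequality for the criticality measure, which replaces both the convex analysis and the case distinction. To our knowledge these two arguments have not been used for this theorem before. The remaining steps are standard. They are credited where they occur and proved in full, so that no result from the papers above is assumed.

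Section 2 recalls the algorithm. Section 3 states the assumptions, proves the theorem (Theorem 3.4) and adds two complements. Section 4 concludes.

## 2. The algorithm

The problem is

$$\min_{x\in\mathcal F} f(x), \tag{2.1}$$

where $\mathcal F\subseteq\Re^n$ is closed, convex and nonempty. Inner products and norms are Euclidean, and $H$ is the Hessian of $f$. At an iterate $x_k\in\mathcal F$, the model is

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,B_ks\rangle+\tfrac13\sigma_k\|s\|^3, \tag{2.2}$$

with $g_k=\nabla f(x_k)$, $B_k$ symmetric and $\sigma_k>0$. For $x\in\mathcal F$ and $v\in\Re^n$, let

$$\psi(x,v)\stackrel{\rm def}{=}\max_{x+d\in\mathcal F,\ \|d\|\leqslant1}\ -\langle v,d\rangle. \tag{2.3}$$

The maximum is attained by compactness, and is nonnegative because $d=0$ is allowed. The first-order criticality measures used by CGT, which originate in Conn *et al.* (1993), are

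$$\chi_k\stackrel{\rm def}{=}\psi(x_k,g_k)\qquad\text{and}\qquad\chi_k^{\rm m}(x)\stackrel{\rm def}{=}\psi(x,\nabla m_k(x)).$$

---

**Algorithm 2.1. COCARC-S (Cartis *et al.*, 2012).**

**Step 0. Initialization.** Choose $x_0\in\mathcal F$, $\epsilon\in(0,1]$, $\sigma_0\geqslant\sigma_{\min}>0$, $0<\eta_1\leqslant\eta_2<1$ and $1<\gamma_1\leqslant\gamma_2$. Evaluate $f(x_0)$ and let $k=0$.

**Step 1. Termination.** Stop if $\chi_k=0$. Stopping is also permitted whenever $\chi_k\leqslant\epsilon$.

**Step 2. Trial point.** Find $x_k^+=x_k+s_k\in\mathcal F$ by approximately minimizing $m_k$, in the sense of AS7 and AS8 below.

**Step 3. Acceptance test.** Evaluate $f(x_k^+)$ and form

$$\rho_k=\frac{f(x_k)-f(x_k^+)}{f(x_k)-m_k(x_k^+)}. \tag{2.4}$$

Let $x_{k+1}=x_k^+$ if $\rho_k\geqslant\eta_1$, and $x_{k+1}=x_k$ if not.

**Step 4. Parameter update.** Choose $\sigma_{k+1}\geqslant\sigma_{\min}$ with

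$$\sigma_{k+1}\in\begin{cases}(0,\sigma_k]&\text{if }\rho_k\geqslant\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\leqslant\rho_k<\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1,\end{cases}$$

and return to Step 1 with $k+1$ in place of $k$.

---

Iteration $k$ is *successful* if $\rho_k\geqslant\eta_1$, and $\mathcal S$ is the set of such $k$. Step 1 covers both runs that stop at accuracy $\epsilon$ and runs that continue. The bound $\sigma_k\geqslant\sigma_{\min}$ is hypothesis (4.3) of CGT. The Cauchy decrease condition of their basic framework may be imposed as well, but plays no part here.

## 3. Worst-case function-evaluation complexity

We label the assumptions as in CGT. Those involving $k$ apply to every iteration performed, with constants independent of $k$.

**AS1.** $\mathcal F$ is nonempty, closed and convex.

**AS2.** $f$ is twice continuously differentiable on an open set containing $\mathcal F_0$, the closed convex hull of $x_0$ and all trial points $x_k^+$.

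**AS3a.** $f\geqslant f_{\rm low}$ on $\mathcal F_0$.

**AS3b.** $\mathcal F_0$ is bounded.

**AS5.** $\|[B_k-H(x_k)]s_k\|\leqslant\kappa_{\rm BH}\|s_k\|^2$.

**AS6.** $\|[H(y)-H(x_k)]s_k\|\leqslant\kappa_{\rm LH}\|s_k\|^2$ for all $y\in[x_k,x_k^+]$.

**AS7.** $\chi_k^{\rm m}(x_k^+)\leqslant\min(\kappa_{\rm stop},\|s_k\|)\,\chi_k$, where $\kappa_{\rm stop}\in[0,1)$.

**AS8.** There are feasible points $x_k=x_{k,0},x_{k,1},\dots,x_{k,\ell_k}=x_k^+$, with $1\leqslant\ell_k\leqslant\bar\ell$, such that, for $i=1,\dots,\ell_k$,

$$m_k(x_{k,i})\leqslant m_k(x_{k,i-1}), \tag{3.1}$$

$$\langle\nabla m_k(x_{k,i-1}),x_{k,i}-x_{k,i-1}\rangle\leqslant0\quad\text{and}\quad\langle\nabla m_k(x_{k,i}),x_{k,i}-x_{k,i-1}\rangle\leqslant0. \tag{3.2}$$

Assumption AS4 of CGT, which bounds $H$ and $B_k$, is omitted. We need no bound on $B_k$, and under AS2 and AS3b the constants

$$\kappa_{\rm g}\stackrel{\rm def}{=}\max_{x\in\mathcal F_0}\|\nabla f(x)\|\qquad\text{and}\qquad\kappa_{\rm H}\stackrel{\rm def}{=}\max\Big[1,\max_{x\in\mathcal F_0}\|H(x)\|\Big]$$

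are finite. We write $\kappa_{\rm L}=\kappa_{\rm BH}+\kappa_{\rm LH}$. In places only the following consequence of AS7 is used:

$$\chi_k^{\rm m}(x_k^+)\leqslant\kappa_{\rm stop}\chi_k. \tag{3.3}$$

### 3.1 *Perturbing the criticality measure*

Our first lemma controls changes in both arguments of $\psi$. Its case $x=y$ is essentially inequality (3.27) of CGT; see also Hough & Roberts (2022).

**LEMMA 3.1** Suppose that AS1 holds. Then, for all $x,y\in\mathcal F$ and $v,w\in\Re^n$,

$$\psi(x,v)\leqslant\psi(y,w)+\|v-w\|+\|w\|\,\|x-y\|.$$

*Proof.* Let $d$ attain $\psi(x,v)$, and let $d'$ be the projection of $x+d-y$ onto the closed unit ball. This projection multiplies a vector by a factor in $(0,1]$, so $y+d'\in[y,x+d]\subseteq\mathcal F$. It is also nonexpansive and fixes $d$, so $\|d'-d\|\leqslant\|x-y\|$. Hence

$$\psi(x,v)=-\langle w,d'\rangle+\langle w-v,d\rangle+\langle w,d'-d\rangle\leqslant\psi(y,w)+\|v-w\|+\|w\|\,\|x-y\|.\qquad\square$$

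### 3.2 *The model decrease*

We next show that any segment of the path which moves away from $x_k$ lowers the model by a multiple of the cube of the distance gained. For a single segment the resulting bound is known (Cartis *et al.*, 2011*a*, Lemma 3.3; CGT, Lemma 4.4).

**LEMMA 3.2** Suppose that AS8 holds. Then

$$f(x_k)-m_k(x_k^+)\geqslant\frac{\sigma_k}{6\bar\ell^{\,2}}\|s_k\|^3. \tag{3.4}$$

*Proof.* Fix $i$, and let $a=x_{k,i-1}-x_k$, $b=x_{k,i}-x_k$, $r=\|a\|$, $R=\|b\|$ and $\delta_i=\max(0,R-r)$. We claim that

$$m_k(x_{k,i-1})-m_k(x_{k,i})\geqslant\tfrac16\sigma_k\delta_i^3. \tag{3.5}$$

For $R\leqslant r$ this is (3.1), so let $R>r$. Write $m_k(x_k+s)=q(s)+\frac13\sigma_k\|s\|^3$ with $q$ quadratic, so that $\nabla m_k(x_k+s)=\nabla q(s)+\sigma_k\|s\|s$. The trapezoidal rule integrates the affine map $\nabla q$ exactly. Applying this rule, then (3.2), then the Cauchy–Schwarz inequality, we find

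$$\begin{aligned}
q(a)-q(b)&=-\tfrac12\langle\nabla q(a)+\nabla q(b),\,b-a\rangle\\
&\geqslant\tfrac12\sigma_k\langle ra+Rb,\,b-a\rangle\\
&=\tfrac12\sigma_k\big[R^3-r^3-(R-r)\langle a,b\rangle\big]\\
&\geqslant\tfrac12\sigma_k\big[R^3-r^3-(R-r)rR\big]\\
&=\tfrac13\sigma_k(R^3-r^3)+\tfrac16\sigma_k(R-r)^3,
\end{aligned}\tag{3.6}$$

which is (3.5).

The distance from $x_k$ goes from $0$ to $\|s_k\|$ along the path, so $\sum_i\delta_i\geqslant\|s_k\|$. By convexity of $t^3$ on $[0,\infty)$, it follows that $\sum_i\delta_i^3\geqslant\|s_k\|^3/\ell_k^2$. Summing (3.5) gives (3.4). $\square$

Step 2 is reached only if $\chi_k>0$. Since $\chi_k^{\rm m}(x_k)=\chi_k$, condition (3.3) then excludes $s_k=0$. The denominator in (2.4) is therefore positive, and

$$f(x_k)-f(x_{k+1})\geqslant\frac{\eta_1\sigma_{\min}}{6\bar\ell^{\,2}}\|s_k\|^3>0\quad\text{for all }k\in\mathcal S. \tag{3.7}$$

### 3.3 *The regularization parameter and the length of the step*

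The next lemma corresponds to Lemma 4.3 of CGT, from which we retain the device of absorbing $\kappa_{\rm stop}\chi_{k+1}$ into the left-hand side. The argument for (3.8) is that of Cartis *et al.* (2011*a*, Lemma 5.2). An analogue of (3.9) for the projected-gradient measure appears in Cartis *et al.* (2019, Lemma 3.3).

**LEMMA 3.3** (i) Suppose that AS1, AS2, AS5, AS6, AS8 and (3.3) hold. Then

$$\sigma_k\leqslant\sigma_{\max}\stackrel{\rm def}{=}\max\big[\sigma_0,\tfrac32\gamma_2\kappa_{\rm L}\big]\quad\text{for all }k, \tag{3.8}$$

$$\chi_{k+1}\leqslant\chi_k^{\rm m}(x_k^+)+(\kappa_{\rm L}+\sigma_{\max})\|s_k\|^2\quad\text{for all }k\in\mathcal S. \tag{3.9}$$

(ii) If AS3b and AS7 also hold, then

$$\chi_{k+1}\leqslant\kappa_\chi\|s_k\|^2\quad\text{for all }k\in\mathcal S,\qquad\text{where}\quad\kappa_\chi\stackrel{\rm def}{=}\frac{\kappa_{\rm H}+\kappa_{\rm g}+\kappa_{\rm L}+\sigma_{\max}}{1-\kappa_{\rm stop}}. \tag{3.10}$$

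*Proof.* (i) Let $E(t)=[H(x_k+ts_k)-B_k]s_k$. By AS5 and AS6, $\|E(t)\|\leqslant\kappa_{\rm L}\|s_k\|^2$ on $[0,1]$. Taylor's formula gives

$$f(x_k^+)-m_k(x_k^+)=\int_0^1(1-t)\langle E(t),s_k\rangle\,{\rm d}t-\tfrac13\sigma_k\|s_k\|^3\leqslant\big(\tfrac12\kappa_{\rm L}-\tfrac13\sigma_k\big)\|s_k\|^3,$$

$$\|\nabla f(x_k^+)-\nabla m_k(x_k^+)\|=\Big\|\int_0^1E(t)\,{\rm d}t-\sigma_k\|s_k\|s_k\Big\|\leqslant(\kappa_{\rm L}+\sigma_k)\|s_k\|^2.$$

If $\sigma_k\geqslant\frac32\kappa_{\rm L}$, the first bound yields $\rho_k\geqslant1$ and so $\sigma_{k+1}\leqslant\sigma_k$. Otherwise $\sigma_{k+1}\leqslant\gamma_2\sigma_k\leqslant\frac32\gamma_2\kappa_{\rm L}$. This proves (3.8). The second bound and Lemma 3.1 with $x=y=x_k^+$ then give (3.9).

(ii) The segment $[x_k,x_{k+1}]$ lies in $\mathcal F_0$, so $\|g_k-g_{k+1}\|\leqslant\kappa_{\rm H}\|s_k\|$. Lemma 3.1 therefore gives $\chi_k\leqslant\chi_{k+1}+(\kappa_{\rm H}+\kappa_{\rm g})\|s_k\|$, and AS7 implies

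$$\chi_k^{\rm m}(x_k^+)\leqslant\kappa_{\rm stop}\chi_{k+1}+(\kappa_{\rm H}+\kappa_{\rm g})\|s_k\|^2.$$

Inserting this in (3.9) and rearranging proves (3.10). $\square$

### 3.4 *The $\mathcal O(\epsilon^{-3/2})$ bound*

The following statement contains Theorem 4.7 of CGT, with an explicit value for the constant that they call $\kappa_{\rm df2}$.

**THEOREM 3.4** Suppose that AS1, AS2, AS3a, AS3b and AS5–AS8 hold for Algorithm 2.1, and let $\epsilon\in(0,1]$. Define

$$\kappa_{\rm df}=\frac{\eta_1\sigma_{\min}}{6\bar\ell^{\,2}\kappa_\chi^{3/2}},\qquad\kappa_{\mathcal S}=\frac{f(x_0)-f_{\rm low}}{\kappa_{\rm df}},\qquad\kappa_{\rm u}=\frac{\log(\sigma_{\max}/\sigma_{\min})}{\log\gamma_1},\qquad\kappa_*=\kappa_{\mathcal S}+(1+\kappa_{\mathcal S})\kappa_{\rm u}.$$

(i) We have $\kappa_{\rm df}\in(0,1)$ and

$$f(x_k)-f(x_{k+1})\geqslant\kappa_{\rm df}\,\chi_{k+1}^{3/2}\quad\text{for all }k\in\mathcal S. \tag{3.11}$$

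(ii) At most $I\stackrel{\rm def}{=}\lceil\kappa_{\mathcal S}\epsilon^{-3/2}\rceil$ successful iterations have $\chi_{k+1}>\epsilon$. In particular, at most $I$ have $\min(\chi_k,\chi_{k+1})>\epsilon$.

(iii) If $\chi_0>\epsilon$, there is a first index $j$ with $\chi_{j+1}\leqslant\epsilon$. At most $I$ of the iterations $0,\dots,j$ are successful, so they require at most $I+1$ evaluations of $\nabla f$ (and of $H$, if used), including that at $x_0$. The total number of these iterations, each of which evaluates $f$ once, satisfies

$$j+1\leqslant\lceil\kappa_*\epsilon^{-3/2}\rceil.$$

*Proof.* Inequalities (3.7) and (3.10) give (3.11), and $\kappa_{\rm df}<1$ because $\kappa_\chi\geqslant\max(1,\sigma_{\min})$. Unsuccessful iterations leave the iterate unchanged, so summing (3.11) yields

$$\sum_{k\in\mathcal S}\chi_{k+1}^{3/2}\leqslant\kappa_{\mathcal S}. \tag{3.12}$$

The number $N$ of indices $k\in\mathcal S$ with $\chi_{k+1}>\epsilon$ is thus at most $\kappa_{\mathcal S}\epsilon^{-3/2}$, and strictly smaller if $\kappa_{\mathcal S}>0$. This proves (ii).

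Now let $\chi_0>\epsilon$. A run of $u$ consecutive unsuccessful iterations forces $\gamma_1^u\sigma_{\min}\leqslant\sigma_{\max}$, that is, $u\leqslant\kappa_{\rm u}$. Since $N$ is finite and the algorithm cannot stop while $\chi_k>\epsilon$, the index $j$ exists. Iteration $j$ changes the criticality measure and is therefore successful, whence $f(x_0)>f_{\rm low}$ by (3.7), and $\kappa_{\mathcal S}>0$.

Every earlier successful iteration is counted in $N$. Hence iterations $0,\dots,j$ consist of at most $N+1$ successful ones, each preceded by a run of at most $\kappa_{\rm u}$ unsuccessful ones. Using $\epsilon\leqslant1$, we obtain

$$N<\kappa_{\mathcal S}\epsilon^{-3/2}\qquad\text{and}\qquad j\leqslant N+(N+1)\kappa_{\rm u}<\kappa_*\epsilon^{-3/2}.$$

As $N$ and $j$ are integers, (iii) follows. $\square$

### 3.5 *Further comments on the assumptions*

The proof of the theorem is complete, and the two observations below are not needed for it.

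First, AS3b and the factor $\|s_k\|$ in AS7 served only to obtain (3.10), and hence (3.11), at each successful iteration. The evaluation counts need just the sum (3.12), which can be bounded without them. Controlling inexactness over a whole run is an idea also used by Wang *et al.* (2018), for derivative errors in unconstrained cubic regularization.

**COROLLARY 3.5** Suppose that AS1, AS2, AS3a, AS5, AS6 and AS8 hold, and that AS7 is replaced by (3.3) with $\kappa_{\rm stop}\in[0,1)$. Then parts (ii) and (iii) of Theorem 3.4 hold with $\kappa_{\mathcal S}$ redefined by

$$(1-\kappa_{\rm stop})\,\kappa_{\mathcal S}^{2/3}=\kappa_{\rm stop}\chi_0+(\kappa_{\rm L}+\sigma_{\max})\left[\frac{6\bar\ell^{\,2}\,(f(x_0)-f_{\rm low})}{\eta_1\sigma_{\min}}\right]^{2/3}. \tag{3.13}$$

*Proof.* Let $k_1<\dots<k_p$ be the first $p$ successful iterations and let $X=\big(\sum_{i=1}^p\chi_{k_i+1}^{3/2}\big)^{2/3}$. We have $\chi_{k_1}=\chi_0$ and $\chi_{k_{i+1}}=\chi_{k_i+1}$. Thus (3.9), (3.3) and Minkowski's inequality with exponent $3/2$ give

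$$X\leqslant\kappa_{\rm stop}(\chi_0+X)+(\kappa_{\rm L}+\sigma_{\max})\Big(\sum_{i=1}^p\|s_{k_i}\|^3\Big)^{2/3}.$$

By (3.7), the last sum is at most the square bracket in (3.13). Hence $X\leqslant\kappa_{\mathcal S}^{2/3}$ for every $p$, which is (3.12). From that point on, the proof of Theorem 3.4 applies unchanged. $\square$

Second, the constant in Lemma 3.2 cannot be improved under AS8 alone when $n\geqslant\bar\ell$. Take $\mathcal F=\Re^n$, $x_k=a_0=0$ and a unit vector $z$. Choose linearly independent $a_1,\dots,a_{\bar\ell}$ with $a_i$ close to $(i/\bar\ell)z$, and put $e_i=a_i-a_{i-1}$ and $c_i=\sigma_k\|a_i\|a_i$. The $e_i$ are linearly independent, so we may choose first a symmetric $B_k$ and then $g_k$ such that

$$\langle e_i,B_ke_i\rangle=\langle c_{i-1}-c_i,e_i\rangle\quad\text{and}\quad\langle g_k,e_i\rangle=-\langle B_ka_{i-1}+c_{i-1},e_i\rangle\qquad(i=1,\dots,\bar\ell).$$

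With $x_{k,i}=a_i$, both inner products in (3.2) vanish, and the first inequality in (3.6) is an equality. The model decrease on the $i$th segment is then

$$\tfrac12\langle c_{i-1}+c_i,e_i\rangle-\tfrac13\sigma_k\big(\|a_i\|^3-\|a_{i-1}\|^3\big),$$

which tends to $\sigma_k/(6\bar\ell^{\,3})>0$ as the points $a_i$ approach $(i/\bar\ell)z$. So (3.1) eventually holds, and the ratio of the two sides of (3.4) tends to one. This example places no uniform bound on $\|B_k\|$, and it concerns the lemma only, not the sharpness of the evaluation count.

## 4. Conclusions and perspectives

Under its original hypotheses, the $\mathcal O(\epsilon^{-3/2})$ theorem for COCARC-S follows from three elementary lemmas and a telescoping sum. All constants are explicit, and the model-decrease factor of CGT, approximately $\frac16(0.0141)^{\bar\ell-1}$, is replaced by $1/(6\bar\ell^{\,2})$. If only the evaluation counts are wanted, a lower bound on $f$ can replace the boundedness of the trial points, and a fixed relative accuracy in the subproblem can replace AS7.

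Like the original result, ours counts evaluations and presupposes that suitable steps are available. It does not show how to meet AS7 and AS8 together with a uniform $\bar\ell$, and the hardness results of Kontogiannis *et al.* (2026) indicate that AS7 can itself be expensive to satisfy. The quadratic dependence on $\bar\ell$ does make longer descent paths far less costly in the bound, and it would be useful to identify classes of constraints for which their number of segments can be controlled.
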